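# A Direct Proof that Reutilizing Random Points Does Not Affect the Error of Volume Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multiphase Monte-Carlo method estimates the volume of a convex polytope by counting random points in a chain of nested bodies. Ge, Ma, Zhang and Zhang proved that, if new points are independent and exactly uniform, the counts remain independent and binomial when points are reutilized from phase to phase. In this paper, we prove their theorem in full by one telescoping product, with no induction, conditioning or binomial identity. Under the same sampling assumption, we then examine their formula for the number of points needed for relative error $\epsilon$ and failure probability $\delta$. The formula is not valid for all parameters, as two examples show. We prove it for $\epsilon\le 1$, $\delta\le 0.1$ and at least four phases, and we give another formula that is valid for all parameters.

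*Keywords:* Volume, Convex Polytope, Multiphase Monte-Carlo, Sample Reuse

## 1. Introduction

Measuring the solution space of linear constraints is a basic task in counting and in program analysis. Over the reals, it comes down to finding volumes of convex polytopes. Since exact computation is expensive, one often turns to the Multiphase Monte-Carlo method of Dyer, Frieze and Kannan [4]. This method places a chain of nested bodies in the polytope and estimates the ratio of each two consecutive volumes by sampling.

Ge et al. [7] use the method for SMT(LA) formulas. Their algorithm visits the bodies from the outside in, and keeps each point for as long as it lies in the current body. The phases thus share many points, so one might expect their errors to be correlated. The main theoretical result of [7] (Theorems 3 and 4 there) says that they are not. With independent uniform sampling, the counts of the phases are mutually independent binomial variables, just as if nothing had been reutilized. The proof uses three lemmas, a convolution of binomial distributions and an induction over the phases. The same fact was obtained earlier, in another setting, by Chen [1].

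In this paper, we give a direct proof. We put each new point in the place of the point that it replaces, and follow one place through the whole run. A prescribed history of that place only requires some independent points to fall in prescribed shells. Its probability is therefore a product of volume ratios, and rearranging this product gives the theorem.

From their result, Ge et al. also derive a formula for the number of random points [7, Theorem 5]. That statement cannot be proved for all $\epsilon$ and $\delta$, because it has counterexamples. We prove it, with the formula unchanged, in a range that contains their default parameters $\epsilon=0.45$ and $\delta=0.1$ in every dimension $n\ge2$.

The paper proceeds as follows. Section 2 fixes the notation, and Section 3 discusses earlier work. Section 4 contains the whole proof of the main theorem. Section 5 treats the separate question of the number of points. Section 6 concludes.

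## 2. Preliminaries

This section describes the procedure to be analyzed.

### 2.1. Sampling with Reutilization

**Definition 1.** A **chain** is a sequence of measurable sets $K_0\subseteq K_1\subseteq\dots\subseteq K_l$ in $\mathbb R^n$, with $l\ge1$, whose volumes $k_i=vol(K_i)$ are positive and finite. We write $p_i=k_i/k_{i+1}$.

**Definition 2.** Let $s$ be a positive integer (*step_size* in [7]). **Sampling with reutilization** runs the phases $i=l-1,\dots,0$, starting with no points. Phase $i$ has two steps.

1. Generate new points in $K_{i+1}$ until $s$ points are held.
2. Discard the points outside $K_i$, and let $c_i$ be the number of points left.

The output is
$$v=k_0\prod_{i=0}^{l-1}\frac{s}{c_i},$$
which estimates $k_l$. We set $v=\infty$ if some $c_i$ is zero.

Throughout the paper, each new point of phase $i$ is uniform in $K_{i+1}$ and is generated independently of the past. This is the model analyzed in [7, Section 4.6]. Like that analysis, ours does not account for the mixing error of the random walk used in practice.

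We denote the binomial distribution by $\mathbb B(s,p)$.

### 2.2. The Chain of a Convex Polytope

The algorithm of [7] first rounds its input by an affine map, which does not affect relative errors. It obtains a convex polytope $P$ with $B(0,1)\subseteq P\subseteq B(0,r)$, where $r>n$ and $B(0,r)$ is the ball of radius $r$ about the origin.

**Definition 3.** The **chain of $P$** is given by $l=\lceil n\log_2 r\rceil$ and $K_i=P\cap B(0,2^{i/n})$.

Here $K_0=B(0,1)$ and $K_l=P$. Since $P$ is convex and contains the origin, $2^{-1/n}K_{i+1}\subseteq K_i$. Taking volumes gives, as in [7],
$$\tfrac12\le p_i\le1. \tag{1}$$
The implementation in [7] takes $r=2n$, so that $l\ge4$ whenever $n\ge2$.

## 3. Related Works

### 3.1. Reutilization of Random Points

In volume estimation, the technique appears in Ge, Ma and Zhang [6], and as "partial generations" of points in Emiris and Fisikopoulos [5]. In robust control, Chen, Zhou and Aravena [3] had introduced it under the name *sample reuse*. Its expected cost on arbitrary nested sets is computed in [2].

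The closest earlier work is that of Chen [1]. His Theorem 2 shows that a replenished sample is again independent and uniform. His Lemma 1 (Appendix C) gives the joint distribution of the counts, and so already contains Theorems 3 and 4 of [7]. It is proved by induction on the number of sets, with a multiple sum over occupancy numbers that is evaluated by repeated use of Vandermonde's identity.

Thus the statement of Theorem 1 below is due to [1, 7], and our contribution is the proof. Both earlier proofs work with the numbers of points in the various sets, while ours works with a single place in the sample. The calculation is analogous to the classical one for the independence of record indicators, a result of Rényi [12].

### 3.2. Error Bounds for Products of Ratios

The usual analysis of a product of independent sample means bounds its relative variance; see Huber [11] and [6, Appendix B]. For fixed $\epsilon$ and $\delta$, it shows that $O(l)$ points per phase suffice. To reach the particular formula of [7] for small $\delta$, we use exponential moments instead. The tool is Hoeffding's lemma [10], and the recursion for the lower tail is of the kind used in Hajek's drift analysis [9].

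## 4. The Joint Distribution of the Counts

**Theorem 1.** *For every chain and every $s\ge1$, the counts $c_0,\dots,c_{l-1}$ are mutually independent, and $c_i\sim\mathbb B(s,p_i)$.*

*Proof.* Keep the points in $s$ cells, and put each new point in a vacated cell. Give each cell its own supply of points $U_0,\dots,U_l$, where $U_i$ is uniform in $K_i$ and all $s(l+1)$ points are independent. The cell starts with $U_l$. If its point is discarded in phase $i$, it takes $U_i$ for the next phase. (The point $U_0$ is never tested.) This realizes Definition 2, since the decision to take $U_i$ depends only on points of larger index.

Fix a cell, and let $D$ be the set of phases in which it discards a point. Take any set $F=\{i_1>\dots>i_m\}\subseteq\{0,\dots,l-1\}$, possibly empty, and put $i_0=l$. A point that has entered the cell is discarded in phase $i$ exactly when it lies in $K_{i+1}\setminus K_i$. It is never discarded exactly when it lies in $K_0$. So $D=F$ if and only if
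$$U_{i_{h-1}}\in K_{i_h+1}\setminus K_{i_h}\quad(h=1,\dots,m)\qquad\text{and}\qquad U_{i_m}\in K_0 .$$
These conditions concern distinct independent points, and $K_{i_h+1}\subseteq K_{i_{h-1}}$. Multiplying their probabilities and shifting the denominators by one place, we get
$$
\Pr(D=F)=\left(\prod_{h=1}^m\frac{k_{i_h+1}-k_{i_h}}{k_{i_{h-1}}}\right)\frac{k_0}{k_{i_m}}
=\frac{k_0}{k_l}\prod_{i\in F}\frac{k_{i+1}-k_i}{k_i}
=\prod_{i\notin F}p_i\prod_{i\in F}(1-p_i).
$$
The last step uses $k_0/k_l=p_0\cdots p_{l-1}$ and $(k_{i+1}-k_i)/k_i=(1-p_i)/p_i$.

Hence the events "the cell keeps its point in phase $i$" are mutually independent, with probabilities $p_i$. Different cells have independent supplies, so all $sl$ such events are mutually independent. Since $c_i$ counts how many of the $s$ events of phase $i$ occur, the theorem follows. □

Generating $s$ fresh points in every phase gives the same joint distribution of the counts. Since $v$ is a function of the counts, we obtain the following.

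**Corollary 1.** *The output $v$ has the same distribution with and without reutilization.*

Chen [1] also allows the sample to grow from phase to phase. The proof covers this case too, because a cell first opened in phase $i$ is just a cell for the shorter chain $K_0\subseteq\dots\subseteq K_{i+1}$.

## 5. The Number of Random Points

In this section, we consider the chain of a polytope $P$. For $\epsilon>0$, the failure probability is
$$f=\Pr\Big(v\notin\big[(1+\epsilon)^{-1}vol(P),\ (1+\epsilon)\,vol(P)\big]\Big).$$
Given $\delta\in(0,1)$, let $z$ be the $1-\delta/2$ quantile of the standard normal distribution, and put
$$s^*=\left\lceil\Big(\frac{z\,l}{\ln(1+\epsilon)}+z\Big)^2\right\rceil .$$
Theorem 5 of [7] asserts that $s=s^*$ always gives $f\le\delta$. Its derivation treats normal approximations to binomial confidence intervals as exact, and multiplies $l$ such intervals without adjusting the confidence level.

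### 5.1. Two Counterexamples

Both $\delta$ and $\epsilon$ need some restriction. In the following examples, $n=2$ and $r=l=4$.

- **Large $\delta$.** Let $P$ be an equilateral triangle circumscribed about $B(0,1)$, and let $\epsilon=0.45$ and $\delta=0.95$. Then $z<0.07$ and $s^*=1$, so $v$ is either $\pi$ or $\infty$. Since $vol(P)=3\sqrt3>1.45\,\pi$, we have $f=1>\delta$.
- **Large $\epsilon$.** Let $P=[-2,2]^2$, $\delta=0.1$ and $\epsilon=e^{80}-1$. Then $s^*=\lceil(1.05z)^2\rceil=3$ and $p_0=1/2$. Hence $f\ge\Pr(c_0=0)=1/8>\delta$.

### 5.2. A Bound for All Parameters

We use Hoeffding's lemma [10]: if a random variable $\xi$ takes values in $[0,1]$, then $\mathbb E\,e^{\theta(\xi-\mathbb E\xi)}\le e^{\theta^2/8}$ for every real $\theta$.

**Theorem 2.** *Given $s\ge1$ and $\epsilon>0$, let $u=\epsilon/(1+\epsilon)$ and $a=su^2/(2l^2)$. For the chain of $P$,*
$$f\le e^{-la}\Big(1+\sum_{j=0}^{l-1}e^{-ja}\Big)\le(l+1)e^{-la}. \tag{2}$$
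*In particular, for every $\delta\in(0,1)$, we have $f\le\delta$ whenever $s\ge 2l\,(1+1/\epsilon)^2\ln\frac{l+1}{\delta}$.*

*Proof.* Let $Y_i=c_i/(sp_i)$ and $W=Y_0\cdots Y_{l-1}=vol(P)/v$. Failure means that $W>1+\epsilon$ or $W<1-u$. By Theorem 1, the $Y_i$ are independent and each $c_i$ is a sum of $s$ independent indicators. Hoeffding's lemma and (1) give
$$\mathbb E\,e^{\theta(Y_i-1)}\le e^{\theta^2/(8sp_i^2)}\le e^{\theta^2/(2s)}.$$
Put $\lambda=su/l$. Then $\lambda u=2la$, and
$$\mathbb E\,e^{\theta(Y_i-1)}\le e^{a}\qquad\text{for }|\theta|\le\lambda. \tag{3}$$

Consider the upper tail. If $W>1+\epsilon$, then $\sum_i(Y_i-1)\ge\ln W>\ln(1+\epsilon)\ge u$. By Markov's inequality and (3),
$$\Pr(W>1+\epsilon)\le e^{-\lambda u}e^{la}=e^{-la}. \tag{4}$$

For the lower tail, we claim that every $w\ge0$ satisfies
$$\mathbb E\,e^{\lambda(1-wY_i)}\le e^a\big(1+e^{\lambda(1-w)}\big). \tag{5}$$
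If $w\le1$, then (3) with $\theta=-\lambda w$ bounds the left side by $e^ae^{\lambda(1-w)}$. If $w>1$, the left side is at most its value at $w=1$, since $Y_i\ge0$, and that value is at most $e^a$. This proves (5).

Let $M_j=\mathbb E\,e^{\lambda(1-Y_0\cdots Y_{j-1})}$. We have $M_1\le e^a$ by (3), and $M_{j+1}\le e^a(1+M_j)$ by (5) and independence. So $M_l\le e^a+e^{2a}+\dots+e^{la}$, and Markov's inequality gives
$$\Pr(W<1-u)\le e^{-\lambda u}M_l\le e^{-la}\sum_{j=0}^{l-1}e^{-ja}. \tag{6}$$
Adding (4) and (6) gives (2). The last assertion follows from $la=su^2/(2l)$. □

### 5.3. The Formula of Ge et al.

It remains to substitute $s=s^*$. We use Gordon's inequality [8]: a standard normal variable $N$ satisfies
$$\Pr(|N|\ge z)\ge\sqrt{\frac2\pi}\,\frac{z}{1+z^2}\,e^{-z^2/2}\qquad(z>0). \tag{7}$$
For our $z$, the left side equals $\delta$.

**Theorem 3.** *For the chain of $P$ and $s=s^*$, the following hold.*

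1. *If $\epsilon\le1$, $\delta\le0.1$ and $l\ge4$, then $f\le\delta$.*
2. *If $lz^2\ge2(1+\epsilon)\ln\frac{l+1}{\delta}$, then $f\le\delta$. For any fixed $\epsilon$ and $\delta$, this covers all sufficiently large dimensions.*
3. *For any fixed $P$, $r$ and $\delta$, we have $\limsup_{\epsilon\to0}f\le\delta$.*

*Proof.* We keep the notation of Theorem 2 and its proof. Let $t=\ln(1+\epsilon)$ and $q=e^{-t/2}$. Then $u=1-q^2=2q\sinh(t/2)\ge qt$, so
$$u\sqrt s\ge z\Big(\frac{lu}{t}+u\Big)\ge z\,(lq+1-q^2). \tag{8}$$

*Part 1.* Here $1/\sqrt2\le q\le1$, and the right side of (8) increases with $q$ on this interval. Hence $u\sqrt s\ge z(l/\sqrt2+1/2)$, which gives $la\ge z^2(l+\sqrt2)/4$. Since $z\ge1.64$ and $l\ge4$, we get $a>2/3$ and $la>4z^2/3$. By (2),
$$f\le\Big(1+\frac1{1-e^{-2/3}}\Big)e^{-4z^2/3}<3.1\,e^{-4z^2/3}.$$
By (7), we have $\delta\ge g(z)\,e^{-4z^2/3}$, where
$$g(z)=\sqrt{\frac2\pi}\,\frac{z\,e^{5z^2/6}}{1+z^2}.$$
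The logarithmic derivative of $g$ is $\frac1z+\frac{5z}3-\frac{2z}{1+z^2}$, which is positive for $z\ge1$. So $g(z)\ge g(1.64)>3.3$, and $f<\delta$.

*Part 2.* By (8), $la\ge lz^2q^2/2=lz^2/(2(1+\epsilon))\ge\ln\frac{l+1}{\delta}$. Now apply (2).

*Part 3.* As $\epsilon\to0$, we have $s\to\infty$ and $u\sqrt s\to zl$. By Theorem 1, the central limit theorem and the delta method, $\sqrt s\,(W-1)$ converges in distribution to $\sigma N$, where $\sigma^2=\sum_i(1-p_i)/p_i\le l$. Failure implies $|W-1|>u$. Therefore
$$\limsup_{\epsilon\to0}f\le\Pr(\sigma|N|\ge zl)\le\Pr(|N|\ge z)=\delta. \qquad\square$$

## 6. Concluding Remarks

With independent uniform sampling, reutilization leaves the distribution of the volume estimate unchanged. We have proved this for every chain of sets and every sample size, by computing the probability of the history of one cell.

The formula of [7] for the number of points is false without restrictions. We have proved it in the ranges of Theorem 3, which we do not claim to be the largest possible. Outside those ranges, Theorem 2 supplies a sufficient number of points.

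## References

[1] X. Chen. Robust estimation of mean values. arXiv:0810.4727, 2008.

[2] X. Chen, J. L. Aravena, and K. Zhou. Sample reuse techniques of randomized algorithms for control under uncertainty. arXiv:0805.1660, 2008.

[3] X. Chen, K. Zhou, and J. L. Aravena. Fast construction of robustness degradation function. *SIAM J. Control Optim.*, 42:1960–1971, 2004.

[4] M. E. Dyer, A. M. Frieze, and R. Kannan. A random polynomial time algorithm for approximating the volume of convex bodies. In *STOC 1989. Proceedings*, pages 375–381, 1989.

[5] I. Z. Emiris and V. Fisikopoulos. Efficient random-walk methods for approximating polytope volume. arXiv:1312.2873, 2013.

[6] C. Ge, F. Ma, and J. Zhang. A fast and practical method to estimate volumes of convex polytopes. arXiv:1401.0120, 2014.

[7] C. Ge, F. Ma, P. Zhang, and J. Zhang. Computing and estimating the volume of the solution space of SMT(LA) constraints. *Theor. Comput. Sci.*, 743:110–129, 2018.

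[8] R. D. Gordon. Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Ann. Math. Statist.*, 12(3):364–366, 1941.

[9] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14(3):502–525, 1982.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301):13–30, 1963.

[11] M. Huber. An optimal $(\epsilon,\delta)$-approximation scheme for the mean of random variables with bounded relative variance. arXiv:1706.01478, 2017.

[12] A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand*, 8:7–13, 1962.
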